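# Scale-Free Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial bandit convex optimization in $d$ dimensions when nothing is known about the size or the sign of the losses $f_1,\dots,f_T$. We design a Follow The Regularized Leader (FTRL) algorithm that is invariant to rescaling of the losses. With high probability against an adaptive adversary, its regret is $\tilde{\mathcal O}\big(d^{3/2}\sqrt{\sum_t\|f_t\|_\infty^2}\big)$, with no additive term. This is the form of guarantee that AdaHedge and AdaFTRL give with full information, and its dependence on $d$ is the best known even for losses in $[0,1]$. For multi armed bandits such a bound is impossible. We show that the obstacle is the indivisibility of a pull. If a pull may be split between two of the $n$ arms, an efficient algorithm has regret $\tilde{\mathcal O}\big(\sqrt{n\sum_t\|l_t\|_\infty^2}\big)$, which is optimal up to the logarithm. Our main tools are an extension of the log-barrier to convex bodies and a loss estimator that tolerates clipping.

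## 1 Introduction

Bandit convex optimization is a game of $T$ rounds on a convex body $K\subset\mathbb R^d$. In round $t$, an adversary picks a bounded convex function $f_t:K\to\mathbb R$ and the player picks $X_t\in K$. The player pays $Y_t=f_t(X_t)$ and sees only this number. The regret is:

$$R_T(x)=\sum_{t=1}^T\big(f_t(X_t)-f_t(x)\big),\qquad R_T=\sup_{x\in K}R_T(x).$$

The function $f_t$ may depend on the past, but not on the player's randomness in round $t$. Write $m_t=\|f_t\|_\infty$, $L_\infty=\max_t m_t$ and $V=\sum_t m_t^2$. The player knows none of these. We use the same symbols for the Multi Armed Bandit (MAB) problem with loss vectors $l_t\in\mathbb R^n$, where $m_t=\|l_t\|_\infty$.

With full information and linear losses, AdaHedge (de Rooij et al., 2014) and AdaFTRL (Orabona and Pál, 2018) have regret proportional to $\sqrt V$ without tuning. Putta and Agrawal (2022) sought bandit counterparts of these *scale-free* bounds. Their bounds, and later ones for signed losses, contain a further term such as $L_\infty\sqrt{nT}$, which charges one large round as if every round were large.

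For MABs, some such term is necessary. Regret $\tilde{\mathcal O}(\sqrt{nV}+nL_\infty)$ is possible when $L_\infty$ is known (Bubeck et al., 2018). When it is unknown, the factor in front of $\sqrt V$ must grow at least like $T^{1/6}$ (Proposition 13). In this paper we show that this polynomial price disappears on convex action sets, even for general convex losses.

### 1.1 Our Contributions

Our main result (Theorem 1) is an algorithm with high-probability regret $\tilde{\mathcal O}(d^{3/2}\sqrt V)$ on every convex body. The losses need not be Lipschitz, smooth or non-negative. We know of no earlier bound of this form for signed losses of unknown size, even for affine losses on an interval.

The same algorithm has regret $\tilde{\mathcal O}\big(d^{3(\beta-1)/\beta}(\sum_t m_t^\beta)^{1/\beta}\big)$ for all $\beta\in[1,2]$ at once. It therefore attains the rate $T^{1/\beta}$ on heavy-tailed losses without knowing the order or the size of the finite moment.

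We then return to $n$ arms and let the player split a pull between two arms, seeing only the weighted loss. In this model log-barrier FTRL attains expected regret $\mathcal O(\log(nT)\sqrt{nV})$, and $\sqrt{nV}$ is optimal (Theorem 12).

Two tools drive the main proof. The first is a regularizer on distributions over $K$, built from Lewis' change of density, that plays the role of the log-barrier. The second is an estimator of tangent planes. Its clipping bias at a point does not grow with the distance of that point from the sampled region.

The main algorithm works on a grid and takes time exponential in $d$. We do not settle the optimal power of $d$.

### 1.2 Related Work

**Scale-Free Regret.** For MABs, Hadiji and Stoltz (2023) obtain $\mathcal O(L_\infty\sqrt{nT\log n})$, and Chen and Zhang (2024) remove the logarithm. Putta and Agrawal (2022) use the log-barrier to obtain $\tilde{\mathcal O}\big(\sqrt{n\sum_t\|l_t\|_2^2}+L_\infty\sqrt{nT}\big)$, and a variant with $T$ replaced by $\sum_t\|l_t\|_1$. Chen and Zhang (2023) reach $\tilde{\mathcal O}(\sqrt{nV})$ for non-negative losses, but keep an additional term for signed ones. Clipping at a level learned from past losses goes back at least to Cutkosky (2019).

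**Convex Bandits.** For losses in $[0,1]$, the work of Bubeck et al. (2017) and Fokkema et al. (2024) led to the $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ bound of Bakhtiari et al. (2026). Their algorithm runs in polynomial time and allows subgaussian noise of known size. The best lower bound in that model is $\Omega(d^{4/3}\sqrt T)$ (Rajaraman and Han, 2026). Our estimator is an optimistic surrogate in the sense of Bubeck et al. (2017) and Lattimore and György (2023), although its construction is different.

**Regularizers and Bonuses.** Tsallis regularization is due to Audibert and Bubeck (2009), and an exponent close to one appears in Zimmert and Lattimore (2019). Lee et al. (2020) and Zimmert and Lattimore (2022) use lifted barriers and negative regret terms to obtain high-probability bounds for linear bandits. Our bonus is a variant of those of Zimmert and Lattimore (2022) and Fokkema et al. (2024).

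**Heavy Tails.** Genalti and Metelli (2026) show that with finitely many arms and an unknown second moment, the best rate is $T^{2/3}$. The equation that defines our clipping level is used in tuning-free Huber estimation (Wang et al., 2021).

### 1.3 Organization

Section 2 gives the algorithm and the main theorem. Sections 3 and 4 study the regularizer, and Section 5 the estimator. Section 6 analyzes FTRL at a fixed scale. Section 7 proves the main theorem and the results for $n$ arms.

### 1.4 Notation

Let $k=d+1$ and $\hat u=(1,u)\in\mathbb R^k$. Let $c^-=\max(-c,0)$, and let $\operatorname{clip}_\lambda(y)$ be the point of $[-\lambda,\lambda]$ nearest to $y$. The point mass at $u$ is $\mathbf 1^u$ and the Euclidean norm is $\|\cdot\|$. Powers and inequalities of vectors are coordinatewise. The Bregman divergence is $\operatorname{Breg}_F(p\|q)=F(p)-F(q)-\nabla F(q)^\top(p-q)$. The symbols $\mathbb E_t,\mathbb P_t$ condition on the earlier rounds and on $f_t$. For $a\in\mathbb R^T$ and $J\ge1$, define:

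$$\|a\|_{[J]}=\max\Big\{\sum_t\pi_t|a_t|\ :\ 0\le\pi_t\le1,\ \sum_t\pi_t^2\le J\Big\}.$$

Hölder's inequality gives $\|a\|_{[J]}\le J^{(\beta-1)/\beta}\|a\|_\beta$ for $\beta\in[1,2]$.

## 2 Algorithm

Suppose an arm of weight $\theta$ starts to have a very negative loss. A MAB player notices after about $1/\theta$ rounds. On a convex set, the player can instead move a fraction $\theta$ of the way towards that arm in a constant fraction of the rounds. It then either sees a large value quickly, or sees values small enough to use without clipping. Our algorithm does this in all directions at once.

As in Putta and Agrawal (2022), we combine a full-information strategy with a sampling scheme and an estimation scheme. Given $T$ and $\delta\in(0,1]$, set:

$$P=\lceil 10kT/\delta\rceil,\quad \ell=\ln P,\quad \epsilon=P^{-2},\quad \Gamma=10k\ell,\quad J=\Gamma^3,$$
$$\alpha=1-\frac1\Gamma,\quad \eta=\frac1{12\Gamma^2},\quad \sigma=\frac1{40\sqrt\ell},\quad H=1000\ell.$$

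Choose affine coordinates in which a simplex of largest volume in $K$ has vertices $0,e_1,\dots,e_d$. Let $\mathcal U=K\cap(\epsilon/d)\mathbb Z^d$, which contains these vertices. Let $\omega$ be the average of the uniform distribution on $\mathcal U$ and the uniform distribution on the $k$ vertices. Our iterates lie in the set $\Delta_\epsilon$ of distributions $q$ on $\mathcal U$ with $q\ge\epsilon\omega$.

**Full-information strategy.** For weights $w\in(0,\infty)^{\mathcal U}$, define:

$$G(w)=\min_{\gamma>0,\ A\succ0,\ v\in\mathbb R^d}\Big[\sum_u w(u)\sqrt{\gamma^2+\|Au-v\|^2}-\ln\gamma-\ln\det A\Big].\tag{1}$$

At the minimizer, write

$$z_u=Au-v,\qquad r(u)=\sqrt{\gamma^2+\|z_u\|^2},\qquad \rho(u)=r(u)+k.$$

Let $Q\succ0$ be the matrix with $\hat u^\top Q\hat u=r(u)^2$ for all $u\in\mathbb R^d$. For $q\in\Delta_\epsilon$, these objects always refer to $w=q^\alpha$. We run FTRL with the regularizer:

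$$F(q)=-G(q^\alpha)-k\sum_u q(u)^\alpha.$$

**Sampling Scheme.** Let $\mu=\sum_u q(u)u$ and draw $\xi\sim\mathcal N(0,I_d)$. Play $X=\mu+\sigma A^{-1}\xi$ if this point lies in $K$, and play $X=\mu$ otherwise.

**Estimation Scheme.** For $u\in\mathcal U$, let

$$g_u=\frac{A(u-\mu)}{\sigma},\qquad h_u=\sigma\,\frac{w(u)}{q(u)}\,\frac{z_u}{r(u)},$$
$$\psi(u)=(1+h_u^\top\xi)\big(k-\|\xi\|^2+g_u^\top\xi\big)+h_u^\top(\xi-g_u),\qquad \bar\psi(u)=\operatorname{clip}_{H\rho(u)}(\psi(u)).$$

The vector $\bar\psi$ takes the place of the importance weights. A subscript $t$ means that an object is computed from $q_t$ and $\xi_t$.

> **Algorithm 1: Scale-Free Convex Bandit**
>
> Start the first epoch with $\lambda_1=0$ and $M_0=I_k$. For $t=1,\dots,T$:
>
> 1. *FTRL.* Let $q_t=\arg\min_{q\in\Delta_\epsilon}\big[F(q)+\eta\sum_s q^\top(\tilde l_s-b_s)\big]$, where $s$ runs over the earlier rounds of the current epoch.
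> 2. *Sampling.* Draw $\xi_t$, play $X_t$ and see $Y_t$.
> 3. *Estimation.* Let $y_t=\operatorname{clip}_1(Y_t/\lambda_t)$, with $y_t=0$ if $\lambda_t=0$. Let $\tilde l_t=y_t\bar\psi_t/H$.
> 4. *Bonus.* Let $c_t=y_t^2$ if $M_{t-1}\succeq\Gamma Q_t$, and $c_t=\Gamma$ otherwise. Let $M_t=M_{t-1}+c_tQ_t$ and $b_t(u)=5\sqrt\Gamma\big(\sqrt{\hat u^\top M_t\hat u}-\sqrt{\hat u^\top M_{t-1}\hat u}\big)$.
> 5. *Scale.* Let $\lambda_t^\star=\max\{\lambda\ge0:\sum_{s=1}^t\min(Y_s^2,\lambda^2)\ge J\lambda^2\}$. If $\lambda_t^\star>\lambda_t$, set $\lambda_{t+1}=2\lambda_t^\star$ and begin a new epoch, in which $M$ starts again from $I_k$. Otherwise set $\lambda_{t+1}=\lambda_t$.

Multiplying all losses by a positive constant does not change the actions. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex body and every adversary, with probability at least $1-\delta$, Algorithm 1 satisfies for all $x\in K$:*

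$$R_T(x)\le C\ell\Big(\big\|(Y_t)_t\big\|_{[J]}+\big\|(f_t(x)^-)_t\big\|_{[J]}\Big)+\frac{L_\infty}{T}.$$

*In particular, on this event:*

$$R_T=\mathcal O\Bigg(d^{3/2}\ell^{5/2}\sqrt{\sum_{t=1}^T\|f_t\|_\infty^2}\Bigg).$$

Apart from $L_\infty/T$, the first bound involves only the losses of the player and of the comparator.

The factor $\sqrt V$ is necessary for every sequence $m_1,\dots,m_T$, even with full information. To see this, take $f_t=\pm m_t\phi$ with independent random signs, where $\phi$ is affine and maps $K$ onto $[-1,1]$. Khintchine's inequality gives $\mathbb E R_T\ge\sqrt{V/2}$.

**Corollary 2.** *On the event of Theorem 1, $R_T=\tilde{\mathcal O}\big(d^{3(\beta-1)/\beta}(\sum_t m_t^\beta)^{1/\beta}\big)$ for all $\beta\in[1,2]$. If the losses are random, independent of the player's randomness, and $\mathbb E m_t^\beta\le\bar m^\beta$ for all $t$, then the choice $\delta=1/T$ gives:*

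$$\mathbb E R_T=\tilde{\mathcal O}\big(d^{3(\beta-1)/\beta}\,\bar m\,T^{1/\beta}\big).$$

*Proof.* The first claim follows from the Hölder bound in Section 1.4. For the second, condition on the losses. Since $R_T\le2TL_\infty$, the failure event contributes at most $2L_\infty\le2(\sum_t m_t^\beta)^{1/\beta}$. Now apply Jensen's inequality. ∎

Additive noise that does not depend on the action is covered, since it can be absorbed into $f_t$.

## 3 Preliminaries

The first lemma is the $L^1$ change of density of Lewis (1978), applied to the vectors $\hat u$. Appendix A contains a proof.

**Lemma 3.** *The minimizer in (1) exists and is unique. The function $G$ is concave and differentiable, with $\nabla G(w)=r$. Moreover:*

$$\sum_u\frac{w(u)z_u}{r(u)}=0,\qquad \sum_u\frac{w(u)z_uz_u^\top}{r(u)}=I_d,\qquad \sum_u\frac{w(u)\hat u\hat u^\top}{r(u)}=Q^{-1},\qquad w^\top r=k.$$

If $\mathcal U$ consisted of the $k$ vertices alone, the third identity would force $r(u)=1/w(u)$. In that case $-G$ is the log-barrier, up to an additive constant.

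By maximality of the simplex, every point of $K$ has barycentric coordinates in $[-1,1]$. Hence $[0,1/d]^d\subseteq K\subseteq[-1,1]^d$ and $|\mathcal U|\le P^{3d}$. We use $P\ge10kT\ge20$ freely.

**Lemma 4.** *Let $p,q\in\Delta_\epsilon$. Then:*

1. *$q\le q^\alpha\le2q$. Hence $q^\top r\le k$ and $q^\top\rho\le2k$.*
2. *$\rho\le P^4$ and $\operatorname{tr}Q\le kP^8/2$.*
3. *$|F(p)-F(q)|\le\Gamma$.*

*Proof.* We have $q(u)\ge\epsilon/(2|\mathcal U|)\ge P^{-3k}$, so $q(u)^{-1/\Gamma}\le e^{0.3}\le2$. Together with $w^\top r=k$, this gives part 1.

Each vertex has mass at least $\epsilon/(2k)$. So the values of $r$ at the vertices sum to at most $2k^2/\epsilon\le P^4/50$. Since $r(u)$ is a norm of $\hat u$, the triangle inequality shows that this sum bounds $r$ on $K$. It also bounds the square root of each diagonal entry of $Q$. This gives part 2.

Let $w=q^\alpha$ and $w'=p^\alpha$. Multiply the minimizer for $w$ by $k/(r^\top w')$ and use it as a candidate for $w'$. This gives

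$$G(w')-G(w)\le k\ln(r^\top w'/k)\le4k\ell.$$

The same holds with $p$ and $q$ exchanged. The second term of $F$ varies by at most $k$, and part 3 follows. ∎

## 4 A local-norm lower-bound for the Bregman divergence

Define the stability term

$$\Psi_q(l)=\sup_{p\in\Delta_\epsilon}\big[l^\top(q-p)-\operatorname{Breg}_F(p\|q)\big].$$

The next lemma shows that $F$ behaves like an entropy whose learning rate at $u$ is proportional to $1/\rho(u)$. Like the lower-bound of Putta and Agrawal (2022) for the log-barrier, it does not need $p$ to be close to $q$.

**Lemma 5.** *Let $p,q\in\Delta_\epsilon$, with $\rho$ computed at $q$. Then:*

$$\operatorname{Breg}_F(p\|q)\ge\frac1{2\Gamma}\sum_u\rho(u)\Big[p(u)\ln\frac{p(u)}{q(u)}-p(u)+q(u)\Big].$$

*In particular, $F$ is strictly convex. If $l\ge-\rho/(2\Gamma)$, then:*

$$\Psi_q(l)\le2\Gamma\sum_u\frac{q(u)\,l(u)^2}{\rho(u)}.$$

*Proof.* The function $w\mapsto G(w)+k\sum_u w(u)$ is concave, and its gradient at $q^\alpha$ is $\rho$. Bounding it at $p^\alpha$ by this tangent plane gives:

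$$\operatorname{Breg}_F(p\|q)\ge\sum_u\rho(u)\big[q(u)^\alpha+\alpha q(u)^{\alpha-1}(p(u)-q(u))-p(u)^\alpha\big].$$

The bracket is the Bregman divergence of $-x^\alpha$. On $(0,1]$, this function has second derivative $\alpha(1-\alpha)x^{\alpha-2}\ge1/(2\Gamma x)$. Comparison with $x\ln x$ proves the first claim.

For the second, maximize over each coordinate separately. With $c=\rho(u)/(2\Gamma)$, the maximum over $p(u)>0$ is

$$c\,q(u)\big(e^{-l(u)/c}-1+l(u)/c\big).$$

Now use $e^z-1-z\le z^2$ for $z\le1$. ∎

## 5 Clipped estimates of tangent planes

Fix $q\in\Delta_\epsilon$. Lemmas 3 and 4 give:

$$\sum_u q(u)g_u=\sum_u q(u)h_u=0,\quad \sum_u q(u)g_uh_u^\top=I_d,\quad \|h_u\|\le2\sigma,\quad \|g_u\|\le\frac{\rho(u)}\sigma.\tag{2}$$

Here we used $\sigma g_u=z_u-\sum_{u'}q(u')z_{u'}$. Let $\Omega=\{\xi:\mu+\sigma A^{-1}\xi\in K\}$. This convex body contains every $g_u$, and it has $0$ in its interior.

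**Lemma 6.** *We have $q^\top\psi=1$ for every $\xi$, and $\mathbb P(\xi\notin\Omega/2)\le k^2P^{-50}$.*

*Proof.* By (2), $q^\top\psi=(k-\|\xi\|^2)+\|\xi\|^2-d=1$.

The three identities in (2) consist of $d^2+2d$ linear equations in $q$. By Carathéodory's theorem, a distribution $q'$ on at most $k^2$ points also satisfies them. Then:

$$\sum_u q'(u)(1+2h_u^\top\xi)=1,\qquad \sum_u q'(u)(1+2h_u^\top\xi)\,g_u=2\xi.$$

So $2\xi\in\Omega$ unless $h_u^\top\xi<-1/2$ for one of these points. Each such event has probability at most $\exp(-1/(32\sigma^2))=P^{-50}$. ∎

The weight $\bar\psi(u)$ can be of order $\rho(u)$, which may be polynomial in $T$. One might expect the bias from clipping $Y$ to be multiplied by $\rho(u)$. The next lemma shows that it is not, because a clipped function is flat wherever it is clipped.

**Lemma 7.** *Let $f:K\to\mathbb R$ be bounded and convex, and let $\lambda>0$. Put $Y=f(X)$ and $\pi=\mathbb P(|Y|\ge\lambda)$. For every $u\in\mathcal U$ and every $c\ge f(u)$:*

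$$\mathbb E\big[\operatorname{clip}_\lambda(Y)\bar\psi(u)\big]\le c+(2\pi+\epsilon)(\lambda+c^-).$$

*Also, $\mathbb E|\psi(u)-\bar\psi(u)|\le\epsilon$.*

*Proof.* We drop $u$ from the notation. Let $W=1+\operatorname{clip}_1(h^\top\xi)$, so that $0\le W\le2$ and $\mathbb EW=1$. Define:

$$\psi'=W\big(k-\|\xi\|^2+g^\top\xi\big)+\nabla W^\top(\xi-g).$$

*Removing the tails.* Put $\kappa=1/(4\sigma)=10\sqrt\ell$. Let $E$ be the event that

$$\xi\in\Omega/2,\qquad |h^\top\xi|\le\tfrac12,\qquad |g^\top\xi|\le\kappa\|g\|,\qquad \|\xi\|_\infty\le\kappa.$$

Lemma 6 and the Gaussian tail bound give $\mathbb P(E^c)\le(k^2+4+2d)P^{-50}\le P^{-48}$. On $E$, by (2) and $\rho\ge k$:

$$|\psi|\le\tfrac32(k\kappa^2+4\kappa^2\rho)+\tfrac12+2\rho\le10\kappa^2\rho=H\rho.$$

Thus $\bar\psi=\psi=\psi'$ on $E$.

Almost everywhere, $|\psi|$ and $|\psi'|$ are at most $2(\rho/\sigma)(1+\|\xi\|)^3$. We have $\rho/\sigma\le P^6$ and $\mathbb E(1+\|\xi\|)^6\le(3\sqrt d)^6$, so both have $L^2$ norm at most $P^9$. By Cauchy–Schwarz:

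$$\mathbb E\big[(|\psi|+|\psi'|)\mathbf 1_{E^c}\big]\le2P^{-15}.\tag{3}$$

This proves the second claim.

*Integrating by parts.* Regard $f$ as a function on $\Omega$. Let $\phi$ be the supremum of its supporting affine functions at points of $\Omega/2$. Since $\Omega/2$ is a compact subset of the interior of $\Omega$, the function $\phi$ is convex and Lipschitz on $\mathbb R^d$. It satisfies $\phi(g)\le f(u)\le c$, and $\phi(\xi)=Y$ on $E$.

Let $\varphi=\operatorname{clip}_\lambda\circ\,\phi$. Gaussian integration by parts, applied to the vector field $W\cdot(g-\xi)$, gives:

$$\mathbb E[\varphi(\xi)\psi']=\mathbb E\Big[W\big(\varphi(\xi)+\nabla\varphi(\xi)^\top(g-\xi)\big)\Big].$$

The factor multiplying $W$ is the tangent plane of $\varphi$ at $\xi$, evaluated at $g$. At a point of differentiability there are two cases.

- If $|\phi(\xi)|<\lambda$, it is a tangent plane of $\phi$. Its value at $g$ is at most $\phi(g)\le c$.
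- If $|\phi(\xi)|\ge\lambda$, then $\xi$ is an extremum of $\varphi$ and $\nabla\varphi(\xi)=0$. The value is at most $\lambda\le c+(\lambda+c^-)$.

The second case has probability at most $\pi+P^{-48}$. Therefore

$$\mathbb E[\varphi(\xi)\psi']\le c+2(\pi+P^{-48})(\lambda+c^-).$$

By (3), replacing $\varphi(\xi)\psi'$ with $\operatorname{clip}_\lambda(Y)\bar\psi$ changes the left side by at most $2P^{-15}\lambda$. ∎

**Corollary 8.** *For every $x\in K$ there is a $p_x\in\Delta_\epsilon$, depending only on $x$, such that in the setting of Lemma 7:*

$$\mathbb E\big[\operatorname{clip}_\lambda(Y)\bar\psi\big]^\top p_x\le f(x)+(2\pi+\epsilon)\lambda+2\pi f(x)^-+9\epsilon\|f\|_\infty,\tag{4}$$

$$f(x)^-\le2\pi f(x)^-+P^7\lambda+9\epsilon\|f\|_\infty.\tag{5}$$

*Proof.* Let $m=\|f\|_\infty$. The set $(1-\epsilon)x+\epsilon K$ contains an axis-parallel cube of side $\epsilon/d$, and hence a point $u\in\mathcal U$. By convexity, $f(u)\le f(x)+2\epsilon m$. Take $p_x=(1-\epsilon)\mathbf 1^u+\epsilon\omega$.

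Apply Lemma 7 with $c=f(x)+2\epsilon m$ to the first part of $p_x$, and with $c=f(x)+2m$ to the second. The bound of the lemma is $2$-Lipschitz in $c$. The result therefore exceeds the value of that bound at $c=f(x)$ by at most $8\epsilon m$. Since $\epsilon f(x)^-\le\epsilon m$, we get (4).

The left side of (4) is at least $-\lambda HP^4$, and $HP^4+3\le P^7$. This gives (5) when $f(x)<0$. Otherwise (5) is trivial. ∎

Inequality (5) says that a very negative loss anywhere in $K$ produces a large observation with constant probability.

## 6 Full-Information FTRL within an epoch

We use the standard FTRL inequality, proved in Appendix C.

**Lemma 9.** *Let $F_1\le F_2\le\cdots$ be differentiable convex functions on a compact convex set. Let $q_t$ minimize $F_t(q)+\sum_{s<t}l_s^\top q$ on that set. For every $p$ in the set:*

$$\sum_{t=1}^\tau l_t^\top(q_t-p)\le F_{\tau+1}(p)-F_1(q_1)+\sum_{t=1}^\tau\big[l_t^\top(q_t-q_{t+1})-\operatorname{Breg}_{F_t}(q_{t+1}\|q_t)\big].$$

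Step 5 of Algorithm 1 maintains $\lambda_{t-1}^\star\le\lambda_t$, and $\lambda_t$ is non-decreasing. For any $\theta>0$, it follows that:

$$\sum_{t:\lambda_t\le\theta}\min(Y_t^2/\theta^2,1)\le J+1.\tag{6}$$

Indeed, if $t$ is the last round in the sum, then $\lambda_{t-1}^\star\le\theta$, so the earlier rounds contribute at most $J$. In particular, $\sum_t y_t^2\le J+1$ in each epoch.

In the rest of this section, we number the rounds of an epoch $1,\dots,\tau$ and write $B_t(u)=\sqrt{\hat u^\top M_t\hat u}$.

**Lemma 10.** *In each epoch, $\operatorname{tr}M_\tau\le kP^{10}$, $\ 0\le b_t\le5\Gamma r_t$, and $\sum_t q_t^\top b_t\le3J$.*

*Proof.* The trace bound follows from Lemma 4 and $T\Gamma\le P^2$. It implies $\ln\det M_\tau\le\Gamma$. In a round with $M_{t-1}\not\succeq\Gamma Q_t$, the determinant at least doubles. There are at most $2\Gamma$ such rounds, so

$$\sum_t c_t\le J+1+2\Gamma^2\le2J.$$

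Next, $0\le B_t-B_{t-1}\le c_tr_t^2/B_t\le\sqrt{c_t}\,r_t$. This gives the bounds on $b_t$.

By Cauchy–Schwarz, $r_t(u)^4\le B_t(u)^2\,\hat u^\top Q_tM_t^{-1}Q_t\hat u$. Using $q_t\le w_t$ and the third identity of Lemma 3:

$$\sum_u q_t(u)\frac{r_t(u)^2}{B_t(u)}\le\sqrt{q_t^\top r_t}\,\sqrt{\sum_u w_t(u)\frac{r_t(u)^3}{B_t(u)^2}}\le\sqrt{k\operatorname{tr}(Q_tM_t^{-1})}.$$

Concavity of $\ln\det$ gives $\sum_t c_t\operatorname{tr}(Q_tM_t^{-1})\le\ln\det M_\tau\le\Gamma$. Cauchy–Schwarz over $t$, with $k\le\Gamma/10$, now yields:

$$\sum_t q_t^\top b_t\le5\sqrt\Gamma\,\sqrt{2kJ\Gamma}\le3J.\qquad∎$$

**Lemma 11.** *With probability at least $1-2/P$, for every epoch and every $p\in\Delta_\epsilon$:*

$$\sum_{t=1}^\tau y_t\le\sum_{t=1}^\tau\mathbb E_t[y_t\bar\psi_t]^\top p+25HJ.$$

*Proof.* We have $|\tilde l_t|\le|y_t|\rho_t$, so $\eta|\tilde l_t-b_t|\le6\Gamma\eta\rho_t=\rho_t/(2\Gamma)$. By Lemma 5:

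$$\frac1\eta\Psi_{q_t}\big(\eta(\tilde l_t-b_t)\big)\le2\Gamma\eta\big(4ky_t^2+10\Gamma q_t^\top b_t\big)\le y_t^2+2q_t^\top b_t.$$

Apply Lemma 9 with $F_t=F/\eta$, whose range is at most $\Gamma/\eta=12J$. With Lemma 10, we obtain:

$$\sum_t q_t^\top\tilde l_t\le\sum_t p^\top(\tilde l_t-b_t)+23J.\tag{7}$$

Next we show that the bonus covers the fluctuations of $\tilde l_t(u)$. Fix the starting round of an epoch, a point $u$, and an integer $1\le j\le P^2$. Put $\nu=2^{-j}\sqrt\Gamma$. Apply Lemma 14(a) of Appendix B, with $z=\Gamma$, to $\tilde l_t(u)$ restricted to those rounds of the epoch in which $\nu\rho_t(u)\le1/2$. This restriction is predictable. A union bound over all choices has total failure probability at most $T|\mathcal U|P^2e^{-\Gamma}\le1/P$.

Let $\bar B=B_\tau(u)+k\sqrt{2J}$. By construction, $M_\tau\succeq\sum_t y_t^2Q_t$, and $M_\tau\succeq\Gamma Q_t$ for every $t$. Hence

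$$\sum_t\tilde l_t(u)^2\le\bar B^2,\qquad \sqrt\Gamma\max_t\rho_t(u)\le\bar B.$$

Choose $j$ with $2\bar B\le2^j<4\bar B$. This $j$ is in range, because $4\bar B\le P^6$ by Lemma 10. No round is excluded for it, so:

$$\sum_t\big(\tilde l_t(u)-\mathbb E_t\tilde l_t(u)\big)\le\nu\bar B^2+\frac\Gamma\nu\le5\sqrt\Gamma\,\bar B\le\sum_t b_t(u)+J.\tag{8}$$

The last step uses $B_0(u)\le\sqrt k$ and $5\sqrt\Gamma(\sqrt k+k\sqrt{2J})\le J$.

Finally, Lemmas 6 and 7 give $\mathbb E_t|1-q_t^\top\bar\psi_t|\le\epsilon$. By Markov's inequality, with probability at least $1-1/P$ these errors sum to at most $1$ over all $T$ rounds. In that case $\sum_t y_t\le H\sum_t q_t^\top\tilde l_t+1$ in each epoch. Combine this with (7) and (8). ∎

## 7 Scale-free bandit regret bounds

### 7.1 Convex Bodies

*Proof of Theorem 1.* We return to numbering the rounds $1,\dots,T$. For each $s\le T$, consider two sequences of events indexed by $t$:

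- round $t$ belongs to an epoch that began at round $s$, and $|Y_t|\ge\lambda_t$;
- $t\ge s$ and $|Y_t|\ge\max(\lambda_t,P^{-9}m_s)$.

Apply Lemma 14(b) with $z=2\ell$ to these $2T$ sequences. All the resulting inequalities, together with Lemma 11, hold with probability at least $1-3/P\ge1-\delta$. We work on this event and assume $L_\infty>0$.

Fix $x\in K$. Let $a_t=f_t(x)^-$ and $\pi_t=\mathbb P_t(|Y_t|\ge\lambda_t)$. Consider an epoch with threshold $\lambda>0$. By (6), it has at most $J+1$ rounds with $|Y_t|\ge\lambda$, so its $\pi_t$ sum to $\mathcal O(J)$. Lemma 11 with $p=p_x$, followed by (4), gives for this epoch:

$$\sum_t\big(\lambda y_t-f_t(x)\big)\le\mathcal O(HJ)\,\lambda+\sum_t\big(2\pi_ta_t+9\epsilon m_t\big).$$

The same inequality holds in the first epoch, where $\lambda=0$ and $\pi_t=1$. Summing over the epochs:

$$R_T(x)\le\underbrace{\mathcal O(HJ)\sum_{\text{epochs}}\lambda}_{(\mathrm A)}+\underbrace{\sum_{t=1}^T(Y_t-\lambda_ty_t)}_{(\mathrm B)}+\underbrace{2\sum_{t=1}^T\pi_ta_t}_{(\mathrm C)}+9\epsilon TL_\infty.$$

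For term (A), the thresholds at least double from one epoch to the next. They sum to at most $2\lambda_T\le4\lambda_T^\star$. If $\lambda_T^\star>0$, the squares of the numbers $\min(|Y_t|/\lambda_T^\star,1)$ sum to $J$. Using these numbers in the definition of $\|Y\|_{[J]}$ gives $J\lambda_T^\star\le\|Y\|_{[J]}$. So (A) is $\mathcal O(\ell)\|Y\|_{[J]}$.

For terms (B) and (C), we show that only $\mathcal O(\ell)$ epochs matter. Let $s$ be the first round with $m_s\ge\epsilon L_\infty$, and put $\theta=P^{-9}m_s$. Then $P^{-11}L_\infty\le\theta\le P^{-9}L_\infty$. Let $I_t$ be the indicators of the second sequence of events for this $s$, and let $\bar\pi_t$ be their conditional probabilities.

Every threshold is at most $2\sqrt{T/J}\,L_\infty\le PL_\infty$. So only $\mathcal O(\ell)$ epochs have a threshold above $\theta$. By (6), each of them contributes at most $J+1$ to $\sum_tI_t$. By (6) again, all rounds with $\lambda_t\le\theta$ together contribute at most $J+1$. Therefore:

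$$\sum_t I_t=\mathcal O(J\ell),\qquad \sum_t\bar\pi_t=\mathcal O(J\ell).\tag{9}$$

We claim that in every round:

$$Y_t-\lambda_ty_t\le I_t|Y_t|+\epsilon L_\infty,\qquad \pi_ta_t\le2\bar\pi_ta_t+10\epsilon L_\infty.$$

There are three cases.

- If $t<s$, then $|Y_t|$ and $a_t$ are at most $\epsilon L_\infty$.
- If $t\ge s$ and $\lambda_t\ge\theta$, then $\pi_t=\bar\pi_t$, and $Y_t$ is clipped only if $I_t=1$.
- If $t\ge s$ and $\lambda_t<\theta$, then $I_t=0$ implies $|Y_t|<\theta\le\epsilon L_\infty$. The second inequality follows from (5) with threshold $\theta$, since $P^7\theta\le\epsilon L_\infty$.

By (9), after division by a factor $\mathcal O(\sqrt\ell)$, both $(I_t)$ and $(\bar\pi_t)$ are feasible in the definition of $\|\cdot\|_{[J]}$. Hence

$$(\mathrm B)+(\mathrm C)\le\mathcal O(\sqrt\ell)\big(\|Y\|_{[J]}+\|a\|_{[J]}\big)+21\epsilon TL_\infty.$$

Since $30\epsilon T\le1/T$, the first bound of the theorem follows. The second follows because both norms are at most $\sqrt{JV}$. ∎

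### 7.2 Split Pulls

Consider $n\ge2$ arms and an oblivious sequence $l_1,\dots,l_T\in\mathbb R^n$. A *split pull* is a probability vector $X_t$ supported on at most two arms. The player pays and sees only $Y_t=l_t^\top X_t$. Here the idea behind Lemma 7 gives a simple algorithm with the optimal dependence on $n$.

**Algorithm 2.** Each round is assigned to one arm $j_t$. Let

$$\lambda_t(j)=\Big(\sum_{s<t:\,j_s=j}Y_s^2\Big)^{1/2},\qquad F_t(p)=3\sum_j\lambda_t(j)\ln\frac1{p(j)}.$$

Let $p_t$ minimize $F_t(p)+\sum_{s<t}\tilde l_s^\top p$ over distributions with $p\ge1/(nT)$. Put $\theta_j=8np_t(j)$. Call arm $j$ *light* if $\theta_j\le1/2$, and *heavy* otherwise. Draw $i$ from $\bar p$, which is $p_t$ conditioned on the heavy arms. Independently, choose one of the following:

| Probability | Play | $j_t$ | $\tilde l_t(j_t)$ |
|---|---|---|---|
| $1/(8n)$ for each light $j$ | $(1-\theta_j)\mathbf 1^i+\theta_j\mathbf 1^j$ | $j$ | $\bar Y_t/p_t(j)$ |
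| $(1-\theta_j)/(8n)$ for each light $j$ | $\mathbf 1^i$ | $j$ | $-\bar Y_t/p_t(j)$ |
| the remainder, $\kappa\ge3/4$ | $\mathbf 1^i$ | $i$ | $\bar Y_t/(\kappa\bar p(i))$ |

Here $\bar Y_t=\operatorname{clip}_{\lambda_t(j_t)}(Y_t)$. The other coordinates of $\tilde l_t$ are zero.

**Theorem 12.** *Algorithm 2 satisfies $\mathbb ER_T=\mathcal O(\log(nT)\sqrt{nV})$. For $T\ge n$, no player with split pulls guarantees $\mathbb ER_T\le c\sqrt{nV}$ on all sequences with $c<1/12$.*

*Proof.* The table gives $\mathbb E_tX_t=p_t$ and $p_t(j_t)|\tilde l_t(j_t)|\le\frac43|\bar Y_t|$. Without clipping, $\tilde l_t$ would be unbiased. Let $D_t=\lambda_{t+1}(j_t)-\lambda_t(j_t)$. Then

$$\sum_tD_t=\sum_j\lambda_{T+1}(j)\le\sqrt{nV}.$$

Let $j$ be a best arm. Let $p$ mix $\mathbf 1^j$ with the uniform distribution, giving the latter weight $1/T$. With $\bar l_t=\mathbb E_t\tilde l_t$:

$$\mathbb ER_T=\mathbb E\sum_t\Big[\underbrace{(l_t-\bar l_t)^\top p_t}_{(\mathrm A)}+\underbrace{\tilde l_t^\top(p_t-p)}_{(\mathrm B)}+\underbrace{\bar l_t^\top(p-\mathbf 1^j)}_{(\mathrm C)}+\underbrace{\bar l_t(j)-l_t(j)}_{(\mathrm D)}\Big].$$

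Term (A) is at most $\frac43\mathbb E_t|Y_t-\bar Y_t|\le\frac43\mathbb E_tD_t$.

For term (B), use Lemma 9. Put $\lambda=\lambda_t(j_t)$. If $\lambda=0$, then $\tilde l_t=0$. Otherwise let $z=p_t(j_t)\tilde l_t(j_t)/(3\lambda)$, so that $|z|\le1/2$. Maximizing over the coordinate $j_t$, the stability term is at most

$$3\lambda\big(z-\ln(1+z)\big)\le3\lambda z^2\le\bar Y_t^2/\lambda\le3D_t.$$

So (B) sums to at most $3(\ln(nT)+1)\sqrt{nV}$.

For term (C), consider any light arm $j'$. Put $y=l_t(i)$ and $y'=y+\theta_{j'}(l_t(j')-y)$. With clipping at $\lambda_t(j')$:

$$\bar l_t(j')=\mathbb E_{i\sim\bar p}\Big[\operatorname{clip}(y)+\frac{\operatorname{clip}(y')-\operatorname{clip}(y)}{\theta_{j'}}\Big].\tag{10}$$

Clipping is $1$-Lipschitz, so the bracket is at most $3m_t$ in absolute value. For a heavy arm, $\bar l_t(j')=\operatorname{clip}(l_t(j'))$. Hence (C) sums to at most $6L_\infty$.

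For term (D), let $\tau_t=\max(\lambda_t(j),L_\infty/T^2)$ and $\pi_t=\mathbb P_t(j_t=j,\ |Y_t|>\tau_t)$. Suppose $j$ is light, and take $j'=j$ in (10). If $|y|,|y'|\le\tau_t$, clipping moves each by at most $L_\infty/T^2$. Since $\theta_j\ge8/T$, the bracket is then within $L_\infty/T$ of $l_t(j)$. The remaining values of $i$ have probability at most $16n\pi_t$, and for them the error is at most $4m_t$.

Suppose instead that $j$ is heavy. The error is at most $L_\infty/T^2$ unless $|l_t(j)|>\tau_t$. In that case it is at most $m_t$, and $\pi_t\ge3/(64n)$. For light and heavy $j$ alike:

$$(\mathrm D)\le4m_t\min(1,16n\pi_t)+L_\infty/T\le16m_t\sqrt{n\pi_t}+L_\infty/T.$$

Each event $\{j_t=j,\ |Y_t|>\tau_t\}$ at least doubles $\lambda(j)^2$ and raises it above $L_\infty^2/T^4$. Since $\lambda(j)^2\le TL_\infty^2$, we have $\mathbb E\sum_t\pi_t\le1+5\log_2T$. By Cauchy–Schwarz, (D) sums in expectation to $\mathcal O(\sqrt{nV\log(2T)})$. This proves the upper bound.

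For the lower bound we use common Gaussian noise, as in Gerchinovitz and Lattimore (2016). Give all arms the loss $Z_t$, where the $Z_t$ are independent standard Gaussians. Some arm $i$ has $\mathbb E\sum_tX_t(i)\le T/n$. Lower its losses by $\Delta=\frac12\sqrt{n/T}$. The relative entropy from the original game to the new one is $\frac12\Delta^2\,\mathbb E\sum_tX_t(i)^2\le1/8$. By Pinsker's inequality, $\mathbb E\sum_tX_t(i)\le3T/4$ in the new game. Thus $\mathbb ER_T\ge\sqrt{nT}/8$, while $\mathbb E\sqrt V\le\frac32\sqrt T$. ∎

### 7.3 Whole Pulls

For comparison, we record why splitting is needed. The argument hides a large gain on a rarely pulled arm, a device of Hadiji and Stoltz (2023). Its exponent corresponds to the $T^{2/3}$ rate of Genalti and Metelli (2026).

**Proposition 13.** *For every MAB player with $n\ge2$ arms, there is a nonzero oblivious sequence with $L_\infty\le4T$ and $\mathbb ER_T\ge\frac18T^{1/6}\sqrt V$.*

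*Proof.* Start with $l_t=(0,1,\dots,1)$. We may assume that the regret on this sequence is below $T^{2/3}/8$. There are at least $T^{2/3}/4$ disjoint blocks of $j=\lceil T^{1/3}\rceil$ rounds. In one of them, the probability that arm 2 is ever pulled is at most $1/2$.

Change the loss of arm 2 in that block to $-4T$. The probability of never pulling it during the block is unchanged. The regret is now at least $2jT-T\ge jT$, while $\sqrt V\le8T\sqrt j$. ∎

A whole pull of an arm drawn from $X_t$ is a noisy observation of $l_t^\top X_t$. So Proposition 13 also shows that Theorem 1 cannot extend to arbitrary action-dependent noise of size $\mathcal O(m_t)$.

## Appendix A. Basic results on the regularizer

*Proof of Lemma 3.* Let $S=\begin{pmatrix}\gamma&0\\-v&A\end{pmatrix}$. The objective in (1) is $\sum_u w(u)\|S\hat u\|-\ln\det S$. The vectors $\hat u$ span $\mathbb R^k$, so the first term is at least a positive multiple of $\|S\|$. Hence the sublevel sets are compact, locally uniformly in $w$.

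The objective is convex. Its logarithmic part is strictly convex in $(\gamma,A)$. For fixed $(\gamma,A)$, the objective is strictly convex in $v$. So the minimizer exists and is unique. As a minimum of affine functions of $w$, $G$ is concave, and Danskin's theorem gives $\nabla G=r$.

Stationarity in $v$ and in $\gamma$ gives

$$\sum_u\frac{w(u)z_u}{r(u)}=0,\qquad \gamma^2\sum_u\frac{w(u)}{r(u)}=1.$$

Let $N=\sum_u w(u)z_uz_u^\top/r(u)$. After substituting $u=A^{-1}(z_u+v)$, stationarity in $A$ reads $\operatorname{tr}(EA^{-1}(N-I_d))=0$ for all symmetric $E$. Taking $E=N-I_d$ shows that $N=I_d$.

Together, these identities say that $\sum_u w(u)S\hat u\hat u^\top S^\top/r(u)=I_k$. Since $Q=S^\top S$, the third identity follows. Taking the trace gives the fourth. ∎

## Appendix B. Two martingale inequalities

**Lemma 14.** *Let $Z_1,\dots,Z_T$ be adapted and let $z>0$. Each of the following holds with probability at least $1-e^{-z}$.*

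*(a) If $\nu>0$ and $|\nu Z_t|\le1/2$ for all $t$, then $\sum_t(Z_t-\mathbb E_tZ_t)\le\nu\sum_tZ_t^2+z/\nu$.*

*(b) If $Z_t\in\{0,1\}$ for all $t$, then $\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2z$.*

*Proof.* For (a), the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives $\mathbb E_t\exp(\nu Z_t-\nu^2Z_t^2-\nu\mathbb E_tZ_t)\le1$. For (b), $\mathbb E_te^{-Z_t}\le\exp(-\mathbb E_tZ_t/2)$. In each case, multiply over $t$ and apply Markov's inequality. ∎

## Appendix C. FTRL regret bound

*Proof of Lemma 9.* Let $\Phi_t(q)=F_t(q)+\sum_{s<t}l_s^\top q$. By $F_{t+1}\ge F_t$ and the first-order optimality of $q_t$:

$$\Phi_{t+1}(q_{t+1})\ge\Phi_t(q_{t+1})+l_t^\top q_{t+1}\ge\Phi_t(q_t)+\operatorname{Breg}_{F_t}(q_{t+1}\|q_t)+l_t^\top q_{t+1}.$$

Sum over $t\le\tau$, use $\Phi_{\tau+1}(q_{\tau+1})\le\Phi_{\tau+1}(p)$, and rearrange. ∎
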